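# Efficient Frontiers of Covering Tree Problems in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximal Direct and Indirect Covering Tree problems ask for a subtree of an $n$-node tree network with large cover and small cost. For one fixed weighting of the two objectives, the indirect problem is known to be solvable in $O(n\log n)$ time. It is shown here that the same time suffices to describe an optimal subtree for every weighting and every anchor node at once. It also suffices to list all extreme efficient points, at most $n$ in number, of the problem with no anchor. In the algebraic computation tree model the bound is optimal for indirect cover, even with one anchor and one weighting. For direct cover the $h$ extreme efficient points are found in optimal $O(n\log(h+1))$ time. Extensions are given to piecewise polynomial attenuation and to weights of arbitrary sign.

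**Key Words:** location, tree covering, efficient frontier, parametric optimization.

**AMS subject classification:** 90B80, 90C27, 90C29, 90C35.

## 1 Introduction

Hutson and ReVelle (1989, 1993) proposed covering models for a facility, such as a road or pipeline system, that occupies a subtree of a tree network. They solved the models by integer programming. Algorithms working directly on the tree were given by Church and Current (1993), Kim et al. (1996) and Boffey (1998), whose names for the problems we adopt.

Let $T=(V,E)$ be a tree with $n\ge2$ nodes. Node $i$ has a *population* $c_i\ge0$. Each edge $e$ has a nonnegative *length* and a *cost* $k_e\ge0$. In the original models cost equals length, but our algorithms do not need this. Distances $d(\cdot,\cdot)$ are measured by length. A subtree $X$ is nonempty and may be a single node, and $\operatorname{cost}(X)$ is the total cost of its edges. In the *Maximal Direct Covering Tree* problem (MDCT) and the *Maximal Indirect Covering Tree* problem (MICT), its *cover* is, respectively,

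$$\operatorname{cov}(X)=\sum_{i\in X}c_i\qquad\text{and}\qquad \operatorname{cov}(X)=\sum_{i:\,d(i,X)\le S}c_i ,$$

where $S\ge0$ is a service distance. The *anchored* forms MDCT$a$ and MICT$a$ require $X$ to contain a given node. The *floating* forms MDCT$f$ and MICT$f$ do not.

For $0<w<1$, the problems MDCT$a(w)$, MICT$f(w)$ and so on maximize $w\operatorname{cov}(X)-(1-w)\operatorname{cost}(X)$. In terms of the *price* $\lambda=(1-w)/w$ they become

$$\text{maximize}\quad Z_\lambda(X)=\operatorname{cov}(X)-\lambda\operatorname{cost}(X).$$

As in Boffey (1998), the *efficient frontier* consists of the extreme efficient points only. These are the pairs (cost, cover) that are the sole optimal pair for some $\lambda>0$, and they are to be listed in order of cost. They correspond to the linear pieces of $\max_X Z_\lambda(X)$ on $(0,\infty)$. Arithmetic operations and comparisons on real numbers take unit time.

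Boffey (1998, Theorem 3.1 and Corollary 3.1) solved MDCT$a(w)$ in $O(n)$ time. He obtained $O(n^2)$ for the other three weighted problems and for the two anchored frontiers, and reported that he could not guarantee linear time for MICT$a(w)$. Better bounds are known. Kim et al. (1996) solved MDCT$f(w)$ in $O(n)$ time and MICT$f(w)$ in $O(n\log^2n)$ time. Spoerhase (2010) reduced the latter to $O(n\log n)$ and proved a matching lower bound for the floating form. Carlson and Eppstein (2006) solved the parametric maximum subtree problem with a prescribed root in $O(n\log n)$ time, which yields the frontier for one anchor.

Repeating the last algorithm for every anchor takes $O(n^2\log n)$ time. We know of no published near-linear bound for the floating frontiers, though a centroid recursion over that algorithm would give $O(n\log^2n)$. For a related regression problem, Agarwal et al. (2010) optimize over all roots in $O(n\log^3n)$ time.

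The following will be proved.

1. One deterministic $O(n\log n)$ computation solves MDCT or MICT for **all anchors and all weights**. It also produces the **floating frontier**, which has at most $n$ points.
2. In the algebraic computation tree model, MICT$a(w)$ needs $\Omega(n\log n)$ time for a single anchor and weight. The linear bound that Boffey sought is therefore unattainable in that model.
3. A frontier of MDCT$a$ or MDCT$f$ with $h$ points can be found in $O(n\log(h+1))$ time, which is optimal in the same model.

Section 2 shows that $2n-2$ numbers govern all these problems, and section 3 computes them. Lower bounds are proved in section 4. Section 5 treats attenuated cover and weights of arbitrary sign, and contains the algorithm for item 3.

## 2 Critical Prices

Each edge gives two opposite *arcs* $uv$ and $vu$. Arc $vx$ *follows* $uv$ if $x\ne u$. Let $V_{uv}$ be the set of nodes on the $v$ side of the edge, and put $C(v)=\operatorname{cov}(\{v\})$.

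Suppose that $v$ is added to a subtree containing its neighbour $u$. The distance from $i\in V_{uv}$ to the subtree falls from $d(i,u)$ to $d(i,v)$, and no other distance changes. The increase in cover therefore depends only on the arc, and we call it the *gain* $p_{uv}$. For direct cover $p_{uv}=c_v$. For indirect cover

$$p_{uv}=\sum_{i\in V_{uv}}\bigl(f_i(d(i,v))-f_i(d(i,u))\bigr)\ge0, \tag{1}$$

where $f_i(x)=c_i$ for $x\le S$ and $f_i(x)=0$ otherwise. In both cases, for any $a\in X$,

$$Z_\lambda(X)=C(a)+\sum_{uv}(p_{uv}-\lambda k_{uv}), \tag{2}$$

the sum being over the arcs of $X$ directed away from $a$. Applying (2) to a single edge gives $C(v)=C(u)+p_{uv}-p_{vu}$, so all $C(v)$ follow from the gains in $O(n)$ time.

Write $x^+=\max(x,0)$. We use the usual dynamic programming recursion (compare Kim et al., 1996) in both directions along every edge:

$$G_{uv}(\lambda)=p_{uv}-\lambda k_{uv}+\sum_{vx\text{ follows }uv}G_{vx}(\lambda)^+,\qquad\lambda\in\mathbb R. \tag{3}$$

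By induction on $|V_{uv}|$, each $G_{uv}$ is convex, piecewise linear and nonincreasing, with $G_{uv}(0)\ge0$. If $k_{uv}>0$ it decreases strictly to $-\infty$. If $k_{uv}=0$ it is never negative.

**Definition 2.1.** The *critical price* $\theta_{uv}$ is the unique zero of $G_{uv}$ if $k_{uv}>0$, and is $\infty$ otherwise. The arc is *open* at $\lambda$ if $G_{uv}(\lambda)\ge0$, that is, if $\lambda\le\theta_{uv}$. The subtree reachable from $a$ along open arcs is denoted by $R(a,\lambda)$.

Now start from $n$ isolated nodes and insert the edges one at a time, in nonincreasing order of $\min(\theta_{uv},\theta_{vu})$. Call every component that appears a *candidate*. The candidates are the $n$ single nodes and $n-1$ larger subtrees.

**Theorem 2.1.** *Let $\lambda>0$.*

*(a) $R(a,\lambda)$ is optimal for anchor $a$ and contains every subtree optimal for that anchor.*

*(b) Every inclusion-maximal optimal subtree of the floating problem is a component of the forest of edges open in both directions, and hence is a candidate.*

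*Consequently the floating frontier has at most $n$ points.*

**Proof.** (a) Let $X$ contain $a$, and direct all edges away from $a$. Substituting (3) into (2) gives

$$Z_\lambda(X)=C(a)+\sum_{ax}G_{ax}^+-\sum_{uv\text{ in }X}(-G_{uv})^+-\sum_{uv\text{ leaving }X}G_{uv}^+ .$$

The first two terms do not depend on $X$. The last two sums are nonnegative and vanish for $X=R(a,\lambda)$. Thus $R(a,\lambda)$ is optimal, and every arc of any optimal subtree is open.

(b) Let $X$ be such a subtree and let $a\in X$. Since $X$ is optimal for anchor $a$, it lies in $R(a,\lambda)$ and has the same value. By maximality, $X=R(a,\lambda)$ for every $a\in X$. So both arcs of each edge of $X$ are open, and no arc leaving $X$ is open. The edges open in both directions form an initial segment of the insertion order, so $X$ is a candidate.

Every frontier point therefore belongs to a candidate. The single nodes all have cost zero and supply at most one such point. ∎

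The containment used in (b) is that of Boffey (1998, Theorem 2.1).

As an illustration, take direct cover on the path 1–2–3 with populations $5,4,4$ and costs $k_{12}=10$, $k_{23}=1$. Then $\theta_{12}=8/11$, $\theta_{21}=1/2$ and $\theta_{23}=\theta_{32}=4$. The floating optimum is $\{1\}$ for $\lambda>3$, is $\{2,3\}$ for $1/2<\lambda<3$, and is the whole path for $\lambda<1/2$. Floating optima are thus not nested as anchored ones are.

## 3 Direct and Indirect Covering

We first compute the critical prices from the gains, and return to the gains at the end of the section.

For both computations we may assume that $T$ has maximum degree at most three. Replace each node of larger degree by a path of copies, one of which keeps the population, and give the new edges zero length, cost and gain. There are still $O(n)$ nodes, and (1) is unchanged on the original arcs. So is (3), because on a new arc $G$ is a sum of nonnegative terms and equals $G^+$.

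Fix a root. Arcs directed away from it are *downward* and the others are *upward*. The downward critical prices can be found by a classical method. We use them to divide the price axis, shrinking the tree as the intervals narrow, until only upward arcs remain undecided. Dividing a parameter range while contracting a network is familiar from parametric minimum cuts (Gallo et al., 1989), and Carlson and Eppstein (2006) shrink a rooted tree in a similar spirit. Here an edge may be open in one direction only, and the following definition allows for this.

**Definition 3.1.** A *scheme* for an open interval $I$ is a rooted tree of maximum degree at most three. Each of its arcs $\alpha$ is either *live* or *settled*, and carries an affine function $\ell_\alpha(\lambda)$ and a number $\varepsilon_\alpha\in\{0,1\}$. These determine functions

$$g_\alpha=\ell_\alpha+\varepsilon_\alpha\sum_{\beta\text{ follows }\alpha}M_\beta,\qquad
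M_\alpha=\begin{cases}g_\alpha^+&\text{if $\alpha$ is live,}\\ g_\alpha&\text{if $\alpha$ is settled.}\end{cases} \tag{4}$$

The live arcs must correspond one-to-one with the arcs of $T$ whose critical prices lie in $I$, upward with upward and downward with downward. Each live arc must have $\varepsilon_\alpha=1$ and $g_\alpha=G_\alpha$ on $I$.

The tree $T$ is itself a scheme for $\mathbb R$. Take $\ell_\alpha=p_\alpha-\lambda k_\alpha$ and $\varepsilon_\alpha=1$, and let the arcs of positive cost be live.

```
Algorithm {Input: a rooted tree T with costs and gains.}
Step 1 (Downward arcs)
    Find the critical prices of the downward arcs (Lemma 3.1).
    Sort their distinct finite values, and call these the pivots.
Step 2 (Setup)
    Give every arc of zero cost the critical price infinity.
    Put T, as a scheme for the whole real line, on a stack.
Step 3 (Termination/selection)
    If the stack is empty, stop.
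    Otherwise remove a scheme, and let I be its interval.
Step 4 (Splitting)
    If I contains no pivot, go to step 5.
    Split the scheme at the median pivot in I (Lemma 3.2).
    Shrink each resulting scheme that has a live arc (Lemma 3.3)
    and put it on the stack. Go to step 3.
Step 5 (Upward arcs)
    Find the critical prices of all live arcs (Lemma 3.4).
    Go to step 3.
```

**Theorem 3.1.** *Given the gains, the algorithm finds the critical prices of all arcs of $T$ in $O(n\log n)$ time and $O(n)$ space.*

The proof rests on four lemmas. The first is essentially the ratio computation of Horn (1972) and Adolphson and Hu (1973).

**Lemma 3.1.** *The downward critical prices can be found in $O(n\log n)$ time.*

**Proof.** Working up from the leaves, represent $G_{uv}^+$ as a constant plus a sum $\sum_j s_j(b_j-\lambda)^+$ with all $s_j>0$. Keep the pairs $(b_j,s_j)$ in a mergeable heap with the largest key $b_j$ on top.

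To process $uv$, merge the heaps of the arcs following it. Let $P$ be $p_{uv}$ plus their constants, and let $W=k_{uv}$. If $W=0$, the constant $P$ and the merged heap already represent $G_{uv}^+$. Otherwise, while the heap has a top pair $(b,s)$ with $b\ge P/W$, delete it and add $sb$ to $P$ and $s$ to $W$.

Each new ratio $P/W$ is a weighted average of the old ratio and $b$, so it is at most $b$. The final ratio $\theta$ is therefore at most every deleted key, and it exceeds every remaining key. For $\lambda\le\theta$ it follows that

$$G_{uv}(\lambda)=W(\theta-\lambda)+\sum_{j\text{ remaining}}s_j(b_j-\lambda)^+ .$$

This vanishes at $\theta$, so $\theta_{uv}=\theta$. Inserting $(\theta,W)$ and setting the constant to zero gives $G_{uv}^+$. Each arc causes at most one insertion, so there are $O(n)$ heap operations in all. Each takes $O(\log n)$ time with leftist heaps. ∎

**Lemma 3.2.** *Given a scheme for $I$ and a point $\mu\in I$, time linear in the size of the scheme suffices to find the arcs with critical price $\mu$ and to construct schemes for $I\cap(-\infty,\mu)$ and $I\cap(\mu,\infty)$.*

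**Proof.** Evaluate (4) at $\mu$, first on the downward arcs starting from the leaves, then on the upward arcs starting from the root. For a live arc, $g_\alpha(\mu)=G_\alpha(\mu)$ has the sign of $\theta_\alpha-\mu$.

For the left interval, settle each live arc with $\theta_\alpha\ge\mu$, keeping $\ell_\alpha$ and $\varepsilon_\alpha$. For the right interval, settle each live arc with $\theta_\alpha\le\mu$, setting $\ell_\alpha=0$ and $\varepsilon_\alpha=0$. On the interval concerned, these arcs had $M_\alpha=g_\alpha$ in the first case and $M_\alpha=0$ in the second. Hence no function $M_\beta$ changes there, and neither does $g_\beta$ for an arc that stays live. ∎

**Lemma 3.3.** *A scheme with $L$ live arcs can be reduced in linear time to a scheme for the same interval with at most $4L+2$ nodes.*

**Proof.** Protect the root and both ends of every live arc. All arcs at an unprotected node are settled. Apply the following operations for as long as possible.

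(i) If $x$ is an unprotected leaf with neighbour $v$, delete $x$. For every other neighbour $u$ of $v$, add $\varepsilon_{uv}\ell_{vx}$ to $\ell_{uv}$.

(ii) If $v$ is unprotected and has exactly two neighbours $u$ and $x$, replace its two edges by one edge $ux$. Set

$$\ell_{ux}=\ell_{uv}+\varepsilon_{uv}\ell_{vx},\qquad \varepsilon_{ux}=\varepsilon_{uv}\varepsilon_{vx},$$

and define $\ell_{xu}$ and $\varepsilon_{xu}$ symmetrically. Both new arcs are settled.

In (i), $M_{vx}=\ell_{vx}$, and $xv$ follows no arc. In (ii), substitution in (4) shows that $M_{ux}$ and $M_{xu}$ equal the former $M_{uv}$ and $M_{xv}$. Thus every surviving arc keeps its functions $g$ and $M$. It also keeps its direction relative to the root.

Each operation takes constant time and removes a node. At the end there are at most $2L+1$ protected nodes, and all other nodes have degree three. A tree has no more nodes of degree three than leaves, which gives the bound. ∎

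**Lemma 3.4.** *If a scheme with $m$ nodes has no live downward arc, the critical prices of its live arcs can be found in $O(m\log m)$ time and $O(m)$ space.*

**Proof.** Only downward arcs follow a downward arc. Hence $M_\beta$ is affine for every downward $\beta$, and these functions are found in $O(m)$ time. An upward arc $\alpha$ is followed by at most one upward arc $\alpha'$, so

$$g_\alpha=\ell'_\alpha+\varepsilon_\alpha M_{\alpha'}$$

with a known affine $\ell'_\alpha$. The last term is absent if there is no $\alpha'$.

Call $\alpha'$ the parent of $\alpha$ if it exists and $\varepsilon_\alpha=1$. This makes the upward arcs into a forest. Let $P_\alpha$ be the sum of $\ell'$ over $\alpha$ and its ancestors in the forest, and put $U_\alpha=M_\alpha-P_\alpha$. Let $U$ denote $U_{\alpha'}$ if $\alpha$ has a parent, and zero otherwise. Then $g_\alpha=P_\alpha+U$. For a settled arc $U_\alpha=U$. For a live arc we have, on $I$,

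$$U_\alpha(\lambda)=\begin{cases}U(\lambda)&\text{if }\lambda\le\theta_\alpha,\\ -P_\alpha(\lambda)&\text{if }\lambda\ge\theta_\alpha.\end{cases} \tag{5}$$

Traverse each tree of the forest depth first. Hold the current $U$ in an array $(b_1,e_1),\dots,(b_s,e_s)$, where $\inf I=b_1<\dots<b_s<b_{s+1}=\sup I$ and $U$ equals the affine function $e_j$ between $b_j$ and $b_{j+1}$. Initially $s=1$ and $e_1=0$.

At a live arc, $P_\alpha+U=G_\alpha$ is strictly decreasing on $I$ and has its zero in $I$. Binary search among $b_2,\dots,b_s$ finds the $j$ with $b_j<\theta_\alpha\le b_{j+1}$, and $\theta_\alpha$ is the zero of $P_\alpha+e_j$. By (5), the array for $U_\alpha$ is obtained by writing $(\theta_\alpha,-P_\alpha)$ in position $j+1$ and setting $s=j+1$. Save the overwritten entry and the old $s$, and restore them on backtracking. Each arc costs $O(\log m)$ time and constant space. ∎

**Proof of Theorem 3.1.** An arc of positive cost stays live in exactly one scheme until its critical price is found in step 4 or step 5. If $I$ contains no pivot then no downward arc is live, so Lemma 3.4 applies. The algorithm is therefore correct.

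Each split at least halves the number of pivots, so there are $O(\log n)$ levels of splitting. The intervals at one level are disjoint, and their schemes have $O(n)$ live arcs in total. Every stacked scheme after the first has a live arc, so by Lemma 3.3 the schemes at one level have total size $O(n)$. Step 4 thus takes $O(n)$ time per level.

The intervals reaching step 5 are also disjoint, so that step takes $O(n\log n)$ time altogether. The intervals on the stack at any moment are disjoint too, which gives the space bound. ∎

**Corollary 3.1.** *For MDCT or MICT on an $n$-node tree, $O(n\log n)$ time and $O(n)$ space suffice to construct:*

*(1) a table giving, for any anchor and any $0<w<1$, the maximal optimal subtree in time proportional to its number of nodes, and giving the frontier for any anchor in $O(n)$ time;*

*(2) the floating frontier. For any $w$, the optimal floating value and a node of an optimal subtree can then be found in $O(\log n)$ time.*

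It remains to supply the indirect gains. We use the subdivision and list merging of Spoerhase (2010), and give the details because section 5 needs them.

**Definition 3.2.** A *cluster* is a subtree $K$ with $|K|\ge1$ edges in which one or two leaves are designated as *terminals*. Only terminals may meet edges outside $K$.

The whole tree, with any one leaf as terminal, is a cluster. Let $K$ have $|K|\ge2$ and terminals $s,t$, where possibly $s=t$. Let $z$ be a centroid of $K$, and let $z'$ be the first node of the $s$–$t$ path reached from $z$. Cutting $K$ at $z$ and $z'$ divides its edges among at most five *children*, each with at most $\lceil|K|/2\rceil$ edges.

The node $z'$ separates any two nodes of $\{s,t,z\}\setminus\{z'\}$. Each child therefore contains at most two of $s,t,z,z'$, and is a cluster with these as terminals. Repeating the construction gives, in $O(n\log n)$ time, a hierarchy of depth $O(\log n)$ that ends in single edges.

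**Lemma 3.5.** *All gains (1) can be computed in $O(n\log n)$ time and $O(n)$ space.*

**Proof.** Assign each population $c_i$ to one edge at $i$. For each cluster $K$ and terminal $s$ form two sorted lists. One holds the nodes $x$ of $K$ with keys $d(s,x)$. The other holds the populations assigned to $K$ with keys $S-d(i,s)$.

All paths from a given child to $s$ pass through the same terminal of that child. The lists of $K$ are therefore obtained by shifting the keys of the children's lists by constants and merging. This takes $O(|K|)$ time.

Let $K'$ and $K''$ be distinct children of $K$. They have terminals $s'$ and $s''$ through which every path from $K'$ to $K''$ passes. For $x\in K''$ put $\Phi(x)=\sum f_i(d(i,x))$, summed over the populations assigned to $K'$. This is the total of the populations whose keys at $s'$ are at least $d(s',s'')+d(s'',x)$. One simultaneous scan of two lists gives all these values.

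For each arc $uv$ of $K''$ directed towards $s''$, add $\Phi(v)-\Phi(u)$ to $p_{uv}$. The populations of $K'$ lie in $V_{uv}$, so this is exactly their contribution to (1), and they contribute nothing to $p_{vu}$. Doing this for all ordered pairs of children takes $O(|K|)$ time, after which the children's lists are discarded.

The contribution of a population to its own edge is computed directly. Its contribution to any other edge is counted once, in the smallest cluster containing both edges. Each level of the hierarchy takes $O(n)$ time. ∎

**Proof of Corollary 3.1.** Compute the gains and critical prices, return to the original tree, and sort the critical prices.

(1) Store the arcs out of each node in nonincreasing order of critical price. A search from $a$, which abandons each list at its first arc that is not open, finds $R(a,\lambda)$ in time proportional to its size.

For the frontier, let $b(v)$ be the least critical price on the path from $a$ to $v$, with $b(a)=\infty$. Then $R(a,\lambda)=\{v:b(v)\ge\lambda\}$. Bucket the nodes by the rank of $b(v)$ among the sorted prices, and accumulate gains and costs using (2). This gives, in order and in $O(n)$ time, the pieces of the optimal value function.

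(2) Generate the candidates with a disjoint-set structure. Suppose edge $uv$ joins $X\ni u$ to $Y\ni v$. The union has cost $\operatorname{cost}(X)+k_{uv}+\operatorname{cost}(Y)$, and by (2) its cover is

$$\operatorname{cov}(X)+p_{uv}+\operatorname{cov}(Y)-C(v).$$

By Theorem 2.1, the optimal value function on $(0,\infty)$ is the upper envelope of the $2n-1$ lines $Z_\lambda(X)$ of the candidates. This is found in $O(n\log n)$ time. Store one node of the candidate with each piece, and answer queries by binary search. ∎

## 4 Lower Bounds

An algebraic computation tree performs arithmetic operations and comparisons on real inputs. Ben-Or (1983) proved that such a tree, if it decides membership in a subset of $\mathbb R^m$ with $N$ connected components, has depth at least $\gamma_1\log N-\gamma_2m$. Here $\gamma_1,\gamma_2>0$ are absolute constants.

**Theorem 4.1.** *The following hold for algebraic computation trees, even when cost equals length.*

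*(a) For each fixed $0<w<1$, finding the optimal value or an optimal subtree of MICTa(w) takes $\Omega(n\log n)$ steps in the worst case.*

*(b) For $2\le h\le n$, any algorithm for the frontier of MDCTa or MDCTf takes $\Omega(n\log h)$ steps on some $n$-node instance with at most $h$ frontier points.*

**Proof.** (a) The value of a given subtree can be computed in $O(n)$ steps, so it is enough to consider the optimal value.

Given $y\in(0,m]^m$, take a path $v_0v_1\dots v_m$ with unit edges and zero populations, anchored at $v_0$. Attach $m$ leaves to $v_m$, the $i$th by an edge of length $y_i$. Give each leaf population $\lambda=(1-w)/w$, and set $S=m$.

Leaf $i$ is within distance $S$ of $v_j$ exactly when $y_i\le j$. The path from $v_0$ to $v_j$ therefore has value

$$\lambda\bigl(|\{i:y_i\le j\}|-j\bigr),$$

which is zero for $j=0$. An anchored subtree containing one of the $m$ leaves costs more than $m$ and has negative value. Write $y_{(1)}\le\dots\le y_{(m)}$ for the sorted coordinates. The optimal value is zero exactly when $y_{(j)}>j-1$ for all $j$. With $O(m)$ further steps we can thus decide membership in

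$$Y=\Bigl\{y\in(0,m]^m:\ y_{(j)}>j-1\text{ for all }j,\ \ \sum_i y_i<\tfrac12m(m-1)+1\Bigr\}.$$

In $Y$ the positive numbers $y_{(j)}-(j-1)$ have sum less than one. Hence $j-1<y_{(j)}<j$, and the coordinates are distinct. Their order is therefore constant on each component of $Y$. Since $Y$ is nonempty and invariant under permutations of the coordinates, it has at least $m!$ components. Ben-Or's theorem gives the bound, as $n=2m+1$.

(b) The argument is modelled on the convex hull bound of Kirkpatrick and Seidel (1986). Take a star with $m=n-1$ unit edges and leaf populations $y_i>0$. Give the centre, which is the anchor if one is required, population $1+\sum y_i$. Every floating optimum also contains the centre. The slopes between consecutive frontier points are precisely the distinct values of the $y_i$.

Suppose that $t$ steps suffice whenever there are at most $h$ frontier points. To decide whether $y\in\{1,\dots,h-1\}^m$, check that $y$ is positive and run the algorithm for $t$ steps. Reject if it has not finished. Otherwise compare its sorted slopes with $1,\dots,h-1$ in $O(n)$ steps. The set has $(h-1)^m$ components, so $t\ge\gamma_1m\log(h-1)-O(n)$. Also $t=\Omega(n)$, since every population must be read. Together these give $t=\Omega(n\log h)$. ∎

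With $S=0$ the star is an instance of MICT as well, so both indirect frontiers need $\Omega(n\log n)$ steps. With distinct $y_i$ it has $n$ frontier points, so the count in Theorem 2.1 is sharp.

## 5 Extensions

Boffey (1998) also outlined a model in which cover is attenuated by distance. We allow each node its own nonincreasing function $f_i\ge0$, and put $\operatorname{cov}(X)=\sum_i f_i(d(i,X))$.

**Theorem 5.1.** *Suppose the $f_i$ are given as piecewise polynomials of bounded degree, with $N\ge n$ pieces in total. Then Theorem 2.1 holds, and Corollary 3.1 holds with $O(N\log N)$ construction time and $O(N)$ space.*

**Proof.** Equations (1) and (2) remain true, so only Lemma 3.5 needs attention. By taking differences of consecutive pieces, write the $f_i$ as sums of $N$ terms in all. Each term equals a polynomial $P(x)$ when $x\le b$, or when $x<b$, and is zero otherwise. The value $b=\infty$ is allowed.

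In the lists at terminal $s$, replace populations by terms. A term of $f_i$ has key $b-d(i,s)$ and carries the polynomial $t\mapsto P(d(i,s)+t)$. Among equal keys, terms with a strict inequality count as smaller. Shifting a term takes constant time because the degree is bounded.

The scan now keeps a running sum of polynomials, and obtains $\Phi(x)$ by evaluating it at $t=d(s',s'')+d(s'',x)$. Sorting at the single edges takes $O(N\log N)$ time, and each level takes $O(N)$ time. ∎

Next, give every node $v$ and edge $e$ an arbitrary affine weight $\omega_v(\lambda)$ or $\omega_e(\lambda)$, with no restriction on signs. Let $F(\lambda)$ be the largest total weight of a subtree, anchored or floating. The anchored case is the problem for which Carlson and Eppstein (2006) obtained $O(n)$ pieces and $O(n\log n)$ time. Direct covering is the case $\omega_v=c_v$, $\omega_e=-\lambda k_e$.

**Theorem 5.2.** *On an $n$-node tree, in both the anchored and the floating case, $F$ has fewer than $7n$ pieces. Its restriction to a given interval can be computed in $O(n\log(h+1))$ time, where $h$ is the number of pieces on that interval. In particular this time bound holds for a frontier of MDCTa or MDCTf with $h$ points.*

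**Proof.** *Number of pieces.* In (2) and (3) replace $C(a)$ by $\omega_a$, and $p_{uv}-\lambda k_{uv}$ by $\omega_{uv}+\omega_v$. Continue to call an arc open when $G_{uv}\ge0$. The proof of Theorem 2.1 still shows that $R(a,\lambda)$ is optimal for anchor $a$. It also shows that some floating optimum is a component of the forest of edges open in both directions.

Each $G_{uv}$ is convex, so it is negative on a single open interval, possibly empty or unbounded. Let $\lambda$ increase, omitting the finitely many endpoints of these intervals. Each arc closes at most once and opens at most once. This gives at most $2n-1$ pieces in the anchored case, as Carlson and Eppstein observed.

In the floating case each edge leaves the forest at most twice and enters it at most twice. Process simultaneous changes one by one. A deletion creates two components and an insertion creates one, so at most $n+6(n-1)$ components ever occur. Their weights are affine functions with upper envelope $F$. By summing over components, the same count holds when the network is a forest.

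*Cluster functions.* We combine value functions over a tree decomposition, in the manner of Fernández-Baca and Slutzki (1994). First reduce the maximum degree to three, giving each copy of $v$ the weight $\omega_v$ and each edge between copies the weight $-\omega_v$. Every subtree then has the weight of its image in the original tree, so $F$ is unchanged. Any copy of the anchor may serve as anchor.

For a cluster $K$ and a set $A$ of its terminals, let $\varphi_{K,A}(\lambda)$ be the largest weight of a subtree of $K$ containing exactly the terminals in $A$. It is $-\infty$ if there is no such subtree. Deleting the other terminals, and contracting the path spanned by $A$ if $A\ne\emptyset$, gives an anchored problem or a floating problem on a forest. Hence $\varphi_{K,A}$ has $O(|K|)$ pieces.

The terminals of the children of $K$ form a set $Q$ of at most four nodes. Make $Q$ a tree by joining two nodes when they belong to the same child. A subtree of $K$ that avoids $Q$ lies in one child. Any other subtree meets $Q$ in a nonempty connected set $B$, and is the union of independently chosen subtrees of the children $K'$ that meet $B$. For given $B$ its best weight is $\sum\varphi_{K',B\cap K'}$, less the repeated weights of shared terminals.

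Thus $\varphi_{K,A}$ is obtained from the children's functions by a bounded number of sums and maxima. Merging lists of pieces does this in $O(|K|)$ time. Using the hierarchy of section 3, all functions of a cluster $K$ are found in $O(|K|\log(|K|+1))$ time.

*Fast evaluation.* Root the tree, at the anchor if there is one, and fix $4\le r\le7n$. Working upwards, mark a node when at least $r$ edges hang below it without being below a previously marked node. Then mark the root and all lowest common ancestors of marked nodes. This takes $O(n)$ time and marks $O(n/r)$ nodes.

Cut the tree at the marked nodes. Each of the $O(n/r)$ parts has at most $r$ edges and an upper terminal $s$. It has at most one lower terminal $t$, since the lowest common ancestor of two would be marked. Compute the functions of all these clusters in $O(n\log r)$ time.

At a given $\lambda$, the best weight $H(s)$ of a subtree whose top node is the marked node $s$ satisfies

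$$H(s)=\omega_s+\sum_{K}\max\bigl\{\varphi_{K,\{s\}}-\omega_s,\ \ \varphi_{K,\{s,t\}}-\omega_s-\omega_t+H(t)\bigr\}.$$

The sum is over the parts with upper terminal $s$, and expressions involving $t$ are omitted when $K$ has no lower terminal. The anchored value is $H$ at the root. The floating value is the largest of the numbers $H(s)$, $\varphi_{K,\emptyset}$ and $\varphi_{K,\{t\}}-\omega_t+H(t)$.

With binary search in each cluster function, we obtain $F(\lambda)$ and the affine weight of an optimal subtree in $O((n/r)\log r)$ time. At $\lambda=\pm\infty$, affine functions are compared by their eventual order.

*Construction of $F$.* The method of Eisner and Severance (1976) constructs a convex piecewise linear function with $h$ pieces on an interval from $O(h)$ evaluations, each returning a supporting line. It evaluates at the two ends and then, recursively, at the intersections of the lines found.

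Allow it $O(r)$ evaluations, enough to finish whenever $h\le r$. Such an attempt takes $O(n\log r)$ time, including the preparation of the clusters. Following Chan (1996), try $r=4,16,256,\dots$, squaring each time and capping $r$ at $7n$. An attempt succeeds with $r\le\max(4,h^2)$. The time bounds grow geometrically up to the last attempt, so their sum is $O(n\log(h+1))$. ∎

Theorem 5.2 concerns a single value function. It does not supply the table for all anchors given by Corollary 3.1.

## 6 Conclusion

On a tree network, the indirect covering problem can be solved for all anchors and weights, and its floating frontier listed, in $O(n\log n)$ time. In the algebraic computation tree model a single anchor and weight already require that much. For direct cover, the complexity of either frontier in that model is $\Theta(n\log(h+1))$.

These results concern extreme efficient points and do not enumerate the other efficient points. The lower bounds also leave open whether integer data allow faster algorithms that use operations on machine words.
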